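# Data-driven input-to-state stabilization with power gains: exact conditions and generic solvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider input-affine polynomial systems known through noisy data of full rank. We ask when one dynamic controller makes all consistent systems input-to-state stable with respect to actuator, process and sensor disturbances, with exponential decay and with power gains fixed by the degrees. For state feedback, this is possible if and only if each consistent system, its linearization and its leading homogeneous part are asymptotically controllable. The same holds for output feedback under an observability assumption. We then find all degrees and dimensions for which almost every system can be stabilized in this way from sufficiently accurate data. With a constant input matrix, the degree must be odd or the system fully actuated, and then one noisy scalar output suffices for feedback. With a state-dependent input matrix, there must be at least two inputs. These controllers are hybrid. For odd degree, constant input matrix and state feedback, two Kalman-type conditions also yield a polynomial controller with an internal oscillator.

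## 1. Introduction

Input-to-state stability (ISS) bounds the state of a system by a vanishing transient plus a function of the size of the disturbances [28]. A stabilizable input-affine system can always be made ISS with respect to actuator disturbances [20, 28]. This fails for process disturbances and for sensor disturbances [10]. Global stabilization from an output can fail even for planar polynomial systems that are controllable and observable [21].

Chen, Bisoffi and De Persis [5, 6] asked whether input-to-state stabilizing controllers can be designed for a polynomial system known only through noisy data. They gave sum-of-squares (SOS) programs whose feasibility is sufficient. This leaves two questions. For which data does a controller exist? And is solvability typical of polynomial systems, or does it require special structure? We answer both for dynamic controllers, the first for ISS estimates of a prescribed form.

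### Contribution

Let the system have $n$ states and $m$ inputs, with a drift of degree at most $p$ and an input matrix of degree at most $q$. The objective is the estimate (3.3), which covers all three disturbances, with exponential decay and power gains.

- **Exact condition (Theorem 4.1).** For data of full rank, one hybrid state feedback achieves (3.3) for all consistent systems if and only if each of them, its linearization and its leading part are asymptotically controllable. Necessity holds for all causal controllers. The noise need not be small, and no common Lyapunov function is assumed. The theorem covers output feedback under an observability assumption.
- **Polynomial controller (Theorem 4.2).** For $q=0$, odd $p\ge3$ and state feedback, two Kalman-type conditions give a polynomial controller with $n+1$ states and an oscillator. It is a linear periodic controller run on a state-dependent clock.
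- **Generic solvability (Theorem 4.6).** Almost every system can be input-to-state stabilized by state feedback from sufficiently accurate data exactly when either $q=0$ and ($p$ is odd or $m\ge n$), or $q\ge1$ and $m\ge2$. In the first case any nonzero linear output suffices for feedback.

In particular, almost every cubic system with one constant input direction and one linear output, in any dimension, can be globally input-to-state stabilized by output feedback.

### Related work

The data-based designs in [3, 5, 6, 15, 16] give sufficient conditions for static feedback. Exact conditions for linear systems are the subject of data informativity [30]. The need for dynamic feedback on compact sets of linear plants is studied in [26].

With a known model, controllability yields discontinuous or time-varying stabilizers [7, 8], and homogeneous ones for homogeneous systems [14]. ISS with respect to sensor noise is known for strict-feedback systems [11]. Robustness is derived from homogeneous approximations at zero and at infinity in [2], where the designs are for triangular systems.

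Several ideas below are borrowed. The controllability of odd polynomial systems, and the excursions that prove it, are due to Jurdjevic and Kupka [18]. We also use switching among finitely many candidate controllers [13], a zooming scale [19], universal inputs [29], linear periodic probing [22], and descent along unknown input directions [25].

### Structure

Section 2 collects preliminaries and Section 3 states the problems. Section 4 contains the main results. Section 5 shows on an example that static feedback would not suffice. Sections 6 and 7 give a discussion and conclusions.

## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm and $\langle x\rangle:=(1+|x|^2)^{1/2}$. The symbol $\|\cdot\|$ denotes the induced norm of a matrix or the supremum norm of a signal. The unit vectors are $\mathbf e_i$. The homogeneous part of degree $k$ of a polynomial map $f$ is $f_k$, and $L_f$ is the Lie derivative along $f$. A property is *generic* if it holds outside a proper algebraic subset of the coefficient space. Such a complement is open, dense and of full measure. In proofs, the constant $c$ may change from line to line.

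For an integer $k\ge1$, let $\gamma_k(s):=\min\{s,s^{1/k}\}$. For $s,a,M\ge0$,

$$\gamma_k(s)\le a\ \Rightarrow\ s\le a\langle a\rangle^{k-1},\qquad \gamma_k\big(Ma\langle a\rangle^{k-1}\big)\le2^k\max\{M,M^{1/k}\}\,a. \tag{2.1}$$

### 2.2. Auxiliary results

**Definition 2.1.** The system $\dot x=f(x)+g(x)u$ is *asymptotically controllable* if every state can be steered arbitrarily close to $0$ by a bounded measurable input on a finite interval.

By continuous dependence on the input, piecewise constant inputs suffice.

**Definition 2.2.** A polynomial system $\dot x=f(x)+g(x)u$, $y=Cx$, with $f(0)=0$, is *observable* if:

- (O1) the polynomials $L_f^kCx$, $k\ge0$, have no common real zero other than $0$;
- (O2) its observation space separates the points of $\mathbb R^n$. This is the smallest linear space of polynomials that contains the entries of $Cx$ and is invariant under Lie derivatives along $f$ and the columns of $g$.

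Both conditions hold trivially when $C=I$.

**Fact 2.3** ([12]). The germs of real analytic functions along a compact semialgebraic set form a Noetherian ring. Hence every decreasing sequence of their zero sets in that compact set is eventually constant.

**Fact 2.4** ([9]). Let a compact hypersurface without boundary consist of equilibria of a smooth vector field, each with a nonzero normal eigenvalue. Then every sufficiently $C^1$-close vector field has a $C^1$-close invariant hypersurface.

**Fact 2.5** (see [23]). (a) For a family of homogeneous polynomials whose coefficients are polynomial in $\theta$, the set of $\theta$ for which they have a common zero in $\mathbb C^n\setminus\{0\}$ is algebraic. (b) Let $P_i$ be polynomials of degree at most $k_i$. If their parts of degree $k_i$ have no common zero in $\mathbb C^n\setminus\{0\}$, then the $P_i$ have finitely many common zeros in $\mathbb C^n$.

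## 3. Problem formulation and motivation

Consider

$$\dot x=f(x)+g(x)(u+w)+d,\qquad y=Cx+e, \tag{3.1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The actuator, process and sensor disturbances $w,d,e$ are bounded and measurable. The matrix $C$ is known, and $C=I$ means state feedback.

As in [5], $f=AZ$ and $g=BW$ for known libraries $Z,W$ of monomials, with $Z(0)=0$. We call $\theta=[A\ B]$ a *plant* and write $\theta_\star$ for the true one. Let $p\ge1$ and $q\ge0$ be the largest degrees in $Z$ and $W$, and set

$$D:=\max\{p,q+1\}.$$

Each plant defines three systems, all with output $Cx$:

$$\Sigma_0:\ \dot x=f_1(x)+g(0)u,\qquad \Sigma:\ \dot x=f(x)+g(x)u,\qquad \Sigma_\infty:\ \dot x=f_D(x)+g_q(x)u.$$

We call $\Sigma_\infty$ the *leading part*. It has no drift if $p\le q$.

### 3.1. Data-driven representation with noisy data

Offline experiments provide samples $(x^i,u^i,\dot x^i)$, $i=1,\dots,T$, possibly from different trajectories. With $\varphi^i:=(Z(x^i),W(x^i)u^i)$, they satisfy $|\dot x^i-\theta_\star\varphi^i|^2\le\delta$ for a known $\delta$. The consistent plants form the set

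$$\mathcal I:=\{\theta:\ |\dot x^i-\theta\varphi^i|^2\le\delta,\ i=1,\dots,T\}.$$

**Assumption 1.** The matrix $\Phi:=[\varphi^1\ \cdots\ \varphi^T]$ has full row rank.

For $\theta\in\mathcal I$, the columns of $(\theta-\theta_\star)\Phi$ have norm at most $2\sqrt\delta$. Thus $\mathcal I$ is compact, and

$$\|\theta-\theta_\star\|\le2\sqrt{T\delta}/\sigma_{\min}(\Phi)\qquad\forall\theta\in\mathcal I. \tag{3.2}$$

### 3.2. Motivation

The system $\dot x_1=-x_1+x_1x_2$, $\dot x_2=-x_2+d$ is globally asymptotically stable for $d=0$ [1] and has a Hurwitz linearization. Yet it has unbounded solutions for $d=2$. Some condition at infinity is therefore needed.

A process disturbance balances the linear terms when $|x|\approx|d|$, and the terms of degree $D$ when $|x|\approx|d|^{1/D}$. Reasoning likewise for $w$ and $e$, we measure the disturbances by

$$\Delta:=\gamma_{D-q}(\|w\|)+\gamma_D(\|d\|)+\|e\|.$$

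A *controller* is any rule that produces $u$ causally from $y$, with memory initialized by the designer. We require the closed loop to have unique solutions, whose restrictions to $[0,t]$ depend only on $x(0)$ and on the disturbances on $[0,t]$.

**Problem 3.1.** Given a compact set $\mathcal P$ of plants, such as $\mathcal I$, decide whether there exist a controller and $c,\lambda>0$ such that, for all plants in $\mathcal P$, all initial states and all disturbances,

$$|x(t)|+\gamma_{D-q}(|u(t)|)\le c\exp(-\lambda t)|x(0)|+c\Delta\qquad\forall t\ge0. \tag{3.3}$$

**Problem 3.2.** Find all $(n,m,p,q)$ for which Problem 3.1 is solvable for generic $\theta_\star$ and sufficiently accurate data.

## 4. Main results

### 4.1. A necessary and sufficient condition

**Theorem 4.1.** Let $\mathcal P$ be a compact set of plants, for instance $\mathcal I$ under Assumption 1. Suppose that $C=I$ or, more generally, that $\Sigma_0,\Sigma,\Sigma_\infty$ are observable for each plant in $\mathcal P$. Then a controller achieving (3.3) on $\mathcal P$ exists if and only if $\Sigma_0,\Sigma,\Sigma_\infty$ are asymptotically controllable for each plant in $\mathcal P$.

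*Proof.* For $r>0$, the variables *at scale $r$* are

$$x=r\xi,\qquad y=r\tilde y,\qquad u=r\langle r\rangle^{D-q-1}v,\qquad \sigma=\langle r\rangle^{D-1}t.$$

In these variables, (3.1) reads

$$\xi'=F_r(\xi)+G_r(\xi)(v+\tilde w)+\tilde d,\qquad \tilde y=C\xi+\tilde e, \tag{4.1}$$

where $F_r(\xi)=f(r\xi)/(r\langle r\rangle^{D-1})$ and $G_r(\xi)=g(r\xi)/\langle r\rangle^q$. The coefficients extend continuously to the compact set $\mathcal P\times[0,\infty]$, giving $\Sigma_0$ at $r=0$ and $\Sigma_\infty$ at $r=\infty$. By (2.1), if $\Delta\le\varepsilon r$ with $\varepsilon\le1$, then $\tilde w,\tilde d,\tilde e$ are bounded by $\varepsilon$.

**Necessity.** Setting $\Delta=0$ in (3.3) shows that $\Sigma$ is asymptotically controllable. For the other two systems, we use a small disturbance to make the plant imitate them.

Fix $r_*\in\{0,\infty\}$ and $|\xi_0|=1$. Start the closed loop at $x(0)=r\xi_0$, with $w=e=0$. By (2.1) and (3.3), there are $\varepsilon,M>0$, independent of $r$, such that $\|\tilde d\|\le\varepsilon$ implies

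$$|\xi|\le M,\qquad |v|\le M,\qquad \limsup_{\sigma\to\infty}|\xi(\sigma)|\le1/8.$$

On the set $\{|\xi|\le M+1,\ |v|\le M\}$, let $\ell\ge1$ be a Lipschitz constant in $\xi$ of $F_{r_*}+G_{r_*}v$. Put $h=1/(4\ell)$ and $\eta=\min\{\varepsilon,1\}/2$. Take $r$ so close to $r_*$ that the vector fields at $r$ and $r_*$ differ by at most $\eta$ on this set.

Let $\hat\xi$ solve the undisturbed system at $r_*$ from $\xi_0$, with the input $v$ produced by the controller. Put $\chi=\hat\xi-\xi$. On the successive intervals $[kh,(k+1)h)$, choose $\tilde d=\chi(kh)/h$, which is well defined by causality.

Suppose $|\chi(kh)|\le2h\eta$. Then $|\tilde d|\le\varepsilon$ on the next interval. As long as $|\chi|\le4h\eta$, we have $|\chi'+\tilde d|\le\eta+\ell|\chi|\le2\eta$. Hence

$$|\chi(kh+s)|\le(1-s/h)|\chi(kh)|+2\eta s\le2h\eta,\qquad0\le s\le h.$$

By induction, $|\chi|\le2h\eta\le1/4$ at all times, so $\hat\xi$ enters the ball of radius $1/2$. Since $\Sigma_0$ and $\Sigma_\infty$ are homogeneous, the norm of every state can be halved, and this can be repeated.

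**Sufficiency.** All constants below are uniform on $\mathcal P$.

*Step 1: the output reveals the size of the state.* Choose $\sigma_0>0$ such that, for all $r\in[0,\infty]$, solutions of (4.1) with $|\xi(0)|=1$ and signals $v,\tilde w,\tilde d,\tilde e$ bounded by $1$ satisfy $|\xi|\le2$ on $[0,\sigma_0]$. When these signals vanish, $\int_0^{\sigma_0}|\tilde y|\,d\sigma>0$ by (O1). By compactness and continuous dependence, this integral has a uniform positive lower bound when the signals are bounded by some $\varepsilon_0\in(0,1]$.

On this interval $|\tilde y|\le M_0:=2\|C\|+1$, so $|\tilde y|/M_0\le\langle y\rangle/\langle r\rangle\le M_0$. Jensen's inequality now gives $\kappa,T_0>0$ with the following property. If $|x(t_0)|=R>0$ and the signals at scale $R$ are bounded by $\varepsilon_0$, then on $J=[t_0,t_0+\sigma_0\langle R\rangle^{1-D}]$,

$$|x|\le2R,\qquad \kappa\le\int_J\langle y\rangle^{D-1}dt\le T_0,\qquad \int_J|y|\langle y\rangle^{D-1}dt\ge\kappa R. \tag{4.2}$$

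*Step 2: a growth bound.* Suppose that, on an interval starting at $t_0$, we have $|u|\le Mr\langle r\rangle^{D-q-1}$ with $r\ge0$, and $\int\langle y\rangle^{D-1}dt\le S$. We claim that, on this interval,

$$|x|\le c(M,S)\,(|x(t_0)|+r+\Delta). \tag{4.3}$$

Let $R_0=\max\{|x(t_0)|,(M+1)r/\varepsilon_0,\Delta/\varepsilon_0\}$. If $R_0=0$, then $x\equiv0$. Otherwise, the signals at every scale $R\ge R_0$ are bounded by $\varepsilon_0$. By (4.2), passing from $|x|=R$ to $|x|=3R$ adds at least $\kappa$ to the integral. Thus $|x|\le3^{1+S/\kappa}R_0$, which proves (4.3). In particular, the solution cannot escape while the integral stays bounded.

*Step 3: measuring the scale.* A *measurement* applies $u=0$ until $\int\langle y\rangle^{D-1}dt$ reaches $T_0$. It returns

$$r:=\frac{c(0,T_0)}{\kappa}\int|y|\langle y\rangle^{D-1}dt.$$

Let $x^-$ and $x^+$ be the states at its beginning and end. If $x^-\ne0$ and $\Delta\le\varepsilon_0|x^-|$, the measurement covers the interval $J$ in (4.2), so $r\ge c(0,T_0)|x^-|$. Otherwise $|x^-|\le\Delta/\varepsilon_0$. Together with (4.3), this gives $L_1\ge1$ such that, in all cases,

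$$r+\sup|x|\le L_1(|x^-|+\Delta),\qquad |x^+|\le r+L_1\Delta, \tag{4.4}$$

where the supremum is over the measurement. Set $\eta:=1/(4L_1)$ and $\mathbb B:=\{|\xi|\le2\}$.

*Step 4: finitely many strategies.* Fix $(\theta,r)\in\mathcal P\times[0,\infty]$ and consider (4.1) without disturbances. We first construct a piecewise constant input $v_0$ under which all solutions from $\mathbb B$ exist and have pairwise different outputs.

Take any piecewise constant input under which these solutions exist. The pairs in $\mathbb B\times\mathbb B$ with equal outputs form the zero set of the analytic function $\int|C\xi-C\bar\xi|^2d\sigma$. Suppose that this set contains a pair of distinct states. Their end states are also distinct. By (O2), some input with values in $\{0,\mathbf e_1,\dots,\mathbf e_m\}$ and arbitrarily short duration distinguishes these end states. Indeed, the Taylor coefficients of the final output in the durations of the constant pieces span the observation space. Append such an input, short enough that all solutions from $\mathbb B$ still exist. The zero set strictly decreases. By Fact 2.3 this process terminates, giving $v_0$.

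By asymptotic controllability and compactness, there is $\alpha>0$ such that every $\xi_0\in\mathbb B$ has a piecewise constant continuation of $v_0$ that steers all of $\{\xi\in\mathbb B:|\xi-\xi_0|\le\alpha\}$ into $\{|\xi|\le\eta/2\}$. The map from initial states to outputs under $v_0$ is continuous and injective on $\mathbb B$. So there is $\alpha'>0$ such that outputs within $3\alpha'$ in $L^2$ come from states within $\alpha$.

Choose finitely many states whose outputs are $\alpha'$-dense among these outputs. The *strategy* applies $v_0$, selects the chosen state whose output is nearest to the recorded one, and applies its continuation. If the recorded output is within $\alpha'$ of the exact one, the selected state is within $\alpha$ of the true initial state. By continuous dependence, the strategy steers $\mathbb B$ into $\{|\xi|\le\eta\}$, with bounded trajectories, for all parameters near $(\theta,r)$ and all sufficiently small disturbances.

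Use compactness first in $r$ and then in $\theta$. We obtain a cover $U_1,\dots,U_N$ of $\mathcal P$, strategies $\mathcal S_j(r)$ drawn from a finite list, and constants $\varepsilon\in(0,\eta]$ and $M\ge1$ such that:

- the inputs and durations of all strategies are bounded by $M$;
- if $\theta\in U_j$, $\Delta\le\varepsilon r$ and $\xi(0)\in\mathbb B$, then $\mathcal S_j(r)$ keeps $|\tilde y|\le M$ and ends with $|\xi|\le\eta$.

*Step 5: the controller.* The controller begins with a measurement. A *trial of type $j$* uses the last measured value $r$. It runs $\mathcal S_j(r)$ at scale $r$, but on the clock

$$\dot\sigma=\max\{\langle r\rangle,|y|/M\}^{D-1}.$$

It then makes a new measurement $r^+$. If $r=0$, the strategy is skipped.

Since $\langle y\rangle^{D-1}\le(M+1)^{D-1}\dot\sigma$, Step 2 applies to every plant, whether or not it lies in $U_j$. With (4.4) and (2.1), we obtain $L_2\ge1$ such that, during any trial,

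$$|x|+\gamma_{D-q}(|u|)\le L_2(r+\Delta),\qquad r^+\le L_2(r+\Delta). \tag{4.5}$$

If $\theta\in U_j$, $r>0$ and $\Delta\le\varepsilon r$, the trial starts in $\mathbb B$ by (4.4). The clock then equals the nominal one, because $|y|\le Mr$. Hence

$$r^+\le L_1(\eta r+\Delta)\le r/2. \tag{4.6}$$

This also holds when $r=\Delta=0$.

A *block of type $j$* repeats trials of type $j$ until one gives $r^+>r/2$, or until $H$ trials have been made. A *round* consists of the blocks $1,\dots,N$, and the controller repeats rounds forever.

Within a block, $r$ can increase only at the last trial. So every block maps $r$ to at most $L_2(r+\Delta)$. By (4.6), a block with $\theta\in U_j$ maps $r$ to at most $2^{-H}r+L_2(1+1/\varepsilon)\Delta$. Choose $H$ with $2^{-H}L_2^{N-1}\le1/2$. Then a round maps $r$ to at most $r/2+c\Delta$.

By (4.5), $|x|+\gamma_{D-q}(|u|)\le c(r+\Delta)$ during a round that starts with the value $r$. Both clocks run at rate at least $1$, so a round lasts at most $NH(M+T_0)$. Along each solution $y$ is bounded, so the durations of the measurements are bounded below and switching times do not accumulate. Together with (4.4) for the first measurement, this proves (3.3). ∎

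Theorem 4.1 solves Problem 3.1. Its condition involves one undisturbed plant at a time. Robustness to the three disturbances, and a controller common to all consistent plants, require nothing more.

### 4.2. A polynomial controller for odd degree

Let $g=B$ be constant, $C=I$, and $D=p\ge3$ odd. Consider the controller

$$\dot\phi=\rho,\qquad \dot z=\rho\,\big(K_1(\phi)z+K_2(\phi)y\big),\qquad u=\rho\,K_3(\phi)z, \tag{4.7}$$

where $z\in\mathbb R^{n+1}$ and

$$\rho:=(1+|y|^2+|z|^2)^{(D-1)/2}.$$

The $K_i$ are trigonometric polynomial matrices with a common base frequency $\omega$. With $(\cos\omega\phi,\sin\omega\phi)$ as a state on the unit circle, (4.7) is a polynomial system. Write $X=(x,z)$.

**Theorem 4.2.** In this setting, let $\mathcal P$ be compact. Suppose that, for each plant in $\mathcal P$, neither $f_1$ nor $f_D$ maps a proper subspace containing $\operatorname{im}B$ into itself. Then there exist a controller (4.7) and $c,\lambda>0$ such that, for all plants in $\mathcal P$, all $X(0)$ and $\phi(0)$, and all disturbances,

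$$|X(t)|+\gamma_D(|u(t)|)\le c\exp(-\lambda t)|X(0)|+c\Delta\qquad\forall t\ge0.$$

For a column $b$ of $B$, the hypothesis follows from

$$\det\big[\,b\ \ f_k(b)\ \ f_k(f_k(b))\ \cdots\ f_k^{\circ(n-1)}(b)\,\big]\ne0\qquad\text{for }k=1\text{ and }k=D. \tag{4.8}$$

The proof treats the origin and infinity together. Let $\Omega$ be the disjoint union of two copies of $\mathcal P$. On the first copy put $\Gamma=f_1$. On the second put $\Gamma(x)=f_D(x)/|x|^{D-1}$, with $\Gamma(0)=0$. These maps are globally Lipschitz, uniformly on $\Omega$. Since $D$ is odd,

$$\Gamma(sx)=s\Gamma(x)\qquad\text{for all real }s. \tag{4.9}$$

Fix any common Lipschitz constant $L$. A *program* consists of a duration $h$ and piecewise constant matrices $K_1,K_2,K_3$ on $[0,h]$. It acts through

$$x'=\Gamma(x)+BK_3z+\pi,\qquad z'=K_1z+K_2x,\qquad |\pi|\le L(\beta+|z|), \tag{4.10}$$

where $\beta\ge0$ is a constant and $\pi$ is any measurable perturbation obeying the bound.

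**Lemma 4.3.** Under the hypothesis of Theorem 4.2, for every $\eta>0$ there is one program such that $|X(h)|\le\eta(|X(0)|+\beta)$ for all points of $\Omega$, all $\beta\ge0$ and all solutions of (4.10).

*Proof. Displacements.* Let $x^v$ solve $x'=\Gamma(x)+Bv$ with $x(0)=0$. By (4.9), $x^{sv}=sx^v$. By Gronwall's inequality, every solution of $x'=\Gamma(x)+sBv+\pi$ satisfies

$$|x(h)-x(0)-sx^v(h)|\le h\exp(Lh)\,(L|x(0)|+\|\pi\|). \tag{4.11}$$

Let $\mathcal A$ be the set of continuous maps $a:\Omega\to\mathbb R^n$ with the following property: for every $\varepsilon>0$, one piecewise constant input $v$ of duration $h\le\varepsilon$ gives $|x^v(h)-a|\le\varepsilon$ throughout $\Omega$. By (4.11), $\mathcal A$ is a linear space. It contains the columns of $B$, as the inputs $\mathbf e_i/h$ show.

If $a\in\mathcal A$, then $\Gamma(a)\in\mathcal A$. To see this, take an input $v$ for $a/h$ with $\varepsilon=h^2$. Apply $v$, then the zero input for time $h$, and then $-v$. During the middle interval $x=a/h+O(1)$, so the state changes by

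$$h\Gamma(a/h)+O(h)=\Gamma(a)+O(h).$$

By (4.11), the last interval cancels the first up to $O(h)$. These errors are uniform on $\Omega$, and we let $h\to0$.

At each point of $\Omega$, the values of the elements of $\mathcal A$ thus form a $\Gamma$-invariant subspace containing $\operatorname{im}B$. By hypothesis, this subspace is $\mathbb R^n$. Compactness gives $a^1,\dots,a^k\in\mathcal A$ that span $\mathbb R^n$ at every point. We scale them so that $|a^j|\le1$.

*Linear operations.* Call a continuous matrix function $Q$ on $\Omega$ *realizable* if, for every $\varepsilon>0$, one program ensures

$$|X(h)-QX(0)|\le\varepsilon(|X(0)|+\beta)$$

for all solutions of (4.10) throughout $\Omega$. Products and uniform limits of realizable functions are realizable. We must show that $0$ is realizable.

For $a\in\mathcal A$, the operation $x\leftarrow x+z_ia$ is realizable. Take $K_1=0$, $K_2=0$ and $K_3z=vz_i$, and use (4.11).

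For constant $E_1,E_2$, the choices $K_1=E_1/h$, $K_2=E_2/h$, $K_3=0$ realize, as $h\to0$, the time-one map of $x'=0$, $z'=E_1z+E_2x$. Write $z=(\hat z,\zeta)\in\mathbb R^n\times\mathbb R$. These maps and their limits include copying $x$ into $\hat z$, clearing any coordinate of $z$, and adding a linear function of $(x,\hat z)$ to $\zeta$.

For $a\in\mathcal A$, compose the following operations.

1. Set $\hat z\leftarrow x$ and $\zeta\leftarrow0$.
2. For $i=1,\dots,n$, set $x\leftarrow x+\hat z_ia$, then $\zeta\leftarrow\zeta+x_i-\hat z_i$, then $x\leftarrow x-\hat z_ia$.
3. Set $x\leftarrow x-\zeta a$ and $z\leftarrow0$.

After step 2, $x$ is restored and $\zeta=a^\top x$. Thus $\operatorname{diag}(I-aa^\top,0)$ is realizable, although the controller does not know the value of $a$. Now

$$|(I-aa^\top)x|^2=|x|^2-(2-|a|^2)(a^\top x)^2.$$

Since the $a^j$ span $\mathbb R^n$, the product of the corresponding $k$ matrices has norm less than $1$ at every point of $\Omega$. By compactness, its powers converge uniformly to $0$. ∎

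*Proof of Theorem 4.2.* Without disturbances, and with $\phi$ as time, the closed loop is

$$x'=\Psi(X)+BK_3z,\qquad z'=K_1z+K_2x,\qquad \Psi(X):=f(x)/\langle X\rangle^{D-1}. \tag{4.12}$$

The map $\Psi$ is globally Lipschitz. For $L$ large enough, uniformly on $\mathcal P$,

$$|\Psi(X)-f_1(x)|\le L|X|^2,\qquad \Big|\Psi(X)-\frac{f_D(x)}{|x|^{D-1}}\Big|\le L(1+|z|). \tag{4.13}$$

For the second bound, note that $(f-f_D)(x)/\langle X\rangle^{D-1}$ is bounded. The map $(x,s)\mapsto f_D(x)/(|x|^2+s^2)^{(D-1)/2}$ is homogeneous of degree one and smooth away from $0$, hence Lipschitz. Compare its values at $s=\langle z\rangle$ and $s=0$.

Let $P_\eta$ be the transition map of (4.12) under the program of Lemma 4.3. During this program, $|X|\le c_\eta|X(0)|$ for some $c_\eta\ge1$. Apply the lemma on the second copy of $\mathcal P$ with $\beta=1$, and on the first copy with $\beta=c_\eta^2|X(0)|^2$. This gives

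$$|P_\eta(X)|\le\eta(|X|+1)\ \text{ for all }X,\qquad |P_\eta(X)|\le2\eta|X|\ \text{ for }|X|\le c_\eta^{-2}.$$

Put $r_1=c_{1/4}^{-2}$ and $P=P_{1/4}^{\circ N}\circ P_{r_1/2}$. There are two cases.

- If $|X|\le1$, then $|P_{r_1/2}(X)|\le r_1$, so $|P(X)|\le2^{-N}c_{r_1/2}|X|$.
- If $|X|\ge1$, then $|P_{r_1/2}(X)|\le|X|$, so $|P(X)|\le4^{-N}|X|+1/3$.

For large $N$, therefore, $|P(X)|\le|X|/2$ for all $X$ and all plants.

Extend this program periodically, and approximate its matrices in $L^1$ by trigonometric polynomials. By Gronwall's inequality, a close enough approximation has a period map bounded by $\tfrac34|X|$. The system is globally Lipschitz, so with an additive perturbation $\nu$ its solutions satisfy

$$|X(\phi)|\le c\exp(-\lambda(\phi-\phi_0))|X(\phi_0)|+c\|\nu\|,\qquad\phi\ge\phi_0. \tag{4.14}$$

The disturbed closed loop has this form, with

$$\nu=\Big(f(x)\big(\rho^{-1}-\langle X\rangle^{1-D}\big)+(Bw+d)/\rho,\ \ K_2e\Big).$$

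Suppose $|X|\ge2\Delta$. Then $|e|\le|X|/2$, so

$$|\rho^{-1}-\langle X\rangle^{1-D}|\le c|e|\langle X\rangle^{-D},\qquad \rho\ge\langle\Delta\rangle^{D-1}.$$

By (2.1), $|\nu|\le c\Delta$. Apply (4.14) on each maximal interval on which $|X|\ge2\Delta$. Such an interval starts at time $0$ or with $|X|=2\Delta$. Since $\dot\phi\ge1$, the bound on $|X(t)|$ follows, and it excludes finite escape. The bound on $u$ follows from (4.7) and (2.1). ∎

Near each plant, the closed loop has a common ISS-Lyapunov function with polynomial comparison functions, as sought in [5].

**Corollary 4.4.** Under the hypothesis of Theorem 4.2, let $\theta\in\mathcal P$ and $e=0$. There exist a function $V$, rational in $(X,\cos\omega\phi,\sin\omega\phi)$, and constants $c_i>0$ such that, for all plants near $\theta$,

$$c_1|X|^2\le V\le c_2|X|^2,\qquad \dot V\le-c_3(|X|^2+|X|^{D+1})+c_4(|w|^2+|d|^2).$$

*Proof.* Add a constant state $x_0$ to (4.12), and replace $\Psi$ by $x_0^Df(x/x_0)/(x_0^2+|X|^2)^{(D-1)/2}$. The new vector field is odd, homogeneous of degree one, smooth for $(x_0,X)\ne0$, and zero on $X=0$.

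Let $V_0=\int_\phi^{\phi+S}|X(\sigma)|^2d\sigma$ along its flow. Taylor's formula near $X=0$ and a partition of unity on the sphere give $V_0=X^\top\Pi_0X$. Here $\Pi_0$ is smooth, periodic in $\phi$, and even and homogeneous of degree zero in $(x_0,X)$. For $x_0=1$ and large $S$, (4.14) and the Lipschitz bound give quadratic upper and lower bounds on $V_0$, together with $V_0'\le-|X|^2/2$.

Approximate $\Pi_0$ in $C^1$, on the product of the circle and the sphere, by a polynomial matrix that is even in $(x_0,X)$. Its homogeneous extension $\Pi$ of degree zero is rational. Put $V=X^\top\Pi X$ at $x_0=1$.

An error $\varepsilon$ in this approximation or in $\theta$ changes $V$ and $V'$ by $O(\varepsilon)|X|^2$. Also $|\nabla_XV|\le c|X|$. In the original time, therefore,

$$\dot V\le-\rho|X|^2/4+c|X|(|w|+|d|).$$

Young's inequality completes the proof. ∎

**Remark 4.5.** (a) Condition (4.8) on $\mathcal I$ has an exact convex test. Let $\Xi(\theta)$ be the squared product of the two determinants. Under Assumption 1, Putinar's theorem [24] says that $\Xi>0$ on $\mathcal I$ if and only if

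$$\Xi-\mu=s_0+\sum_{i=1}^Ts_i\,(\delta-|\dot x^i-\theta\varphi^i|^2)$$

for some $\mu>0$ and SOS polynomials $s_i(\theta)$. No products of decision variables occur.

(b) Beyond $f_1$ and $f_D$, the proof of Theorem 4.2 uses only (4.13) and the Lipschitz bound on $\Psi$. The theorem therefore allows an additional unknown, nonpolynomial $C^1$ drift $R$. It suffices that $|R(x)|\le c_0|x|^2\langle x\rangle^{D-3}$ and $\|\partial R/\partial x\|\le c_0\langle x\rangle^{D-1}$ for a known $c_0$.

### 4.3. Generic solvability

Now let the libraries be *full*. That is, $Z$ lists all monomials of degrees $1,\dots,p$, and $W(x)u$ lists all products of an entry of $u$ with a monomial of degree at most $q$.

**Theorem 4.6.** Let the libraries be full.

(i) Suppose that either

- (a) $q=0$, $C\ne0$, and $p$ is odd or $m\ge n$; or
- (b) $q\ge1$, $C=I$, and $m\ge2$.

Then, for generic $\theta_\star$, there is $\varepsilon_\star>0$ with the following property. Whenever Assumption 1 holds and $\sqrt{T\delta}<\varepsilon_\star\sigma_{\min}(\Phi)$, one controller achieves (3.3) on $\mathcal I$. If $q=0$, $C=I$ and $p\ge3$ is odd, it can be taken of the form (4.7).

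(ii) For all remaining $(n,m,p,q)$, there is a nonempty open set of plants for which $\Sigma$ is not asymptotically controllable. No controller makes such a plant ISS, whatever the gains and the data.

*Proof.* For (i), we show that the conditions of Theorem 4.1, and (4.8) where claimed, hold outside a proper algebraic set. By (3.2), $\mathcal I$ avoids this set if $\theta_\star$ does and the data are accurate enough. Let

$$S_k(x):=(x_2^k,\dots,x_n^k,0).$$

An integral curve of $S_k$, real or complex, that lies in $\{x_1=0\}$ is identically zero.

*Case (a): controllability.* Here $D=p$. If $m\ge n$, then $B$ generically has full row rank, and all three systems are controllable.

If $p$ is odd, (4.8) is generic, because it holds for $f_1=S_1$, $f_D=S_D$ and $b=\mathbf e_n$. For $p=1$ it is Kalman's condition. For $p\ge3$, apply Theorem 4.2 to the single plant, with $z(0)=0$. The necessity part of Theorem 4.1, for state feedback, shows that all three systems are asymptotically controllable.

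*Case (a): observability.* The linear system $\Sigma_0$ is generically observable. Choose coordinates in which one entry of $Cx$ is $x_1$. By Fact 2.5(a) and the example $f_D=S_D$, the polynomials $L_{f_D}^kCx$ generically have no common zero in $\mathbb C^n\setminus\{0\}$. This gives (O1) for $\Sigma_\infty$.

By Fact 2.5(b), the common complex zeros of the $L_f^kCx$ then form a finite set. This set is invariant under the flow of $f$, so it consists of zeros of $f$ in $\ker C$. For fixed $x\ne0$, the equation $f(x)=0$ imposes $n$ independent linear conditions on $f$, while $\dim\ker C\le n-1$. So a generic $f$ has no zero in $\ker C\setminus\{0\}$, which gives (O1) for $\Sigma$.

The observation space $\mathcal O$ of $\Sigma$, or of $\Sigma_\infty$, is invariant under the Lie algebra generated by the drift and the columns of $B$. If this algebra contains a constant field $a$, it contains $\operatorname{ad}_a^Df=D!\,f_D(a)$. By (4.8), or by the rank of $B$, it contains all constant fields. Thus $\mathcal O$ is invariant under partial derivatives, and hence under translations.

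If $\mathcal O$ does not separate $x$ and $\bar x$, it therefore does not separate $0$ and $\bar x-x$. By (O1), $\bar x=x$. This proves (O2).

*Case (b).* The system $\Sigma_0$ is generically controllable. Let $a,b$ be the first two columns of $g$. Let $\mathcal N(a,b)\subset\mathbb C^n$ be the set where their Lie algebra has rank less than $n$. It is defined by the determinants of $n$-tuples of iterated brackets. These determinants generate an ideal stable under $L_a$ and $L_b$, so $\mathcal N(a,b)$ is invariant under both flows.

Consider first the pair $S_q$, $x_1^q\mathbf e_n$. On $\{x_1\ne0\}$, the module over analytic functions generated by its Lie algebra is closed under brackets and contains $\mathbf e_n$. Since $\operatorname{ad}_{\mathbf e_k}^qS_q=q!\,\mathbf e_{k-1}$ for $k\ge2$, it contains all the $\mathbf e_k$. Hence $\mathcal N(S_q,x_1^q\mathbf e_n)$ lies in $\{x_1=0\}$, and by invariance it lies in $\{0\}$.

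By Fact 2.5(a), $\mathcal N(a_q,b_q)\subset\{0\}$ for generic $g$. By Fact 2.5(b), $\mathcal N(a,b)$ is then finite. Being invariant, it consists of common zeros of $a$ and $b$. Generically there are none, since vanishing at a given point of $\mathbb C^n$ imposes $2n$ independent conditions.

By the Chow–Rashevskii theorem [17], $\dot x=g(x)u$ is controllable on $\mathbb R^n$, and $\dot x=g_q(x)u$ is controllable on each component of $\mathbb R^n\setminus\{0\}$. Replacing $u(t)$ by $ku(kt)$, with $k$ large, makes the drift negligible. Thus $\Sigma$ and $\Sigma_\infty$ are asymptotically controllable.

For (ii), we give in each case a plant near which all plants have a nonempty closed set that excludes $0$ and is forward invariant under every input.

*Case $q=0$, $p$ even, $m<n$.* Take $B$ of full column rank, a unit vector $\ell\perp\operatorname{im}B$, and $f(x)=|x|^p\ell$. Each nearby plant has a nearby unit vector $\bar\ell$ orthogonal to its input directions. It satisfies $\bar\ell^\top\dot x\ge|x|^p/2$ for $|x|\ge1$. So $\{\bar\ell^\top x\ge1\}$ is forward invariant.

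*Case $q=1$, $m=1$.* Let $\mathbf 1=(1,\dots,1)$, and take

$$g(x)=\operatorname{diag}(1,\dots,n)(x-\mathbf 1),\qquad f(x)=(\mathbf 1^\top x)^p\,\mathbf 1.$$

A nearby $g$ has a zero near $\mathbf 1$, and its linear part has real eigenvectors near the $\mathbf e_i$. It is tangent to the faces of the cone with this vertex and these generators. On this cone $\mathbf 1^\top x\ge c\langle x\rangle$ with $c>0$, so every nearby $f$ points inward on all faces. The cone is forward invariant and excludes $0$.

*Case $q\ge2$, $m=1$.* Take

$$g(x)=\Big(x_n^2-1-\sum_{i<n}x_i^2\Big)x_n^{q-2}\,\mathbf e_n,\qquad f(x)=x_n^p\,\mathbf e_n.$$

Map $x$ to $s=(s_0,\dots,s_n)=(1,x)/\langle x\rangle$ on the unit sphere. After multiplication by $s_0^{q-1}$ and $s_0^{p-1}$, the fields $g$ and $f$ extend to smooth fields $\hat g$ and $\hat f$ on the sphere. These extensions depend continuously, in $C^1$, on the coefficients.

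For the plant above, $\hat g$ and $\hat f$ are the tangential parts of $(2s_n^2-1)s_n^{q-2}\mathbf e_n$ and $s_n^p\mathbf e_n$. The boundary of the cap $\{s_n\ge1/\sqrt2\}$ consists of equilibria of $\hat g$ with nonzero normal eigenvalue, and $\hat f$ points strictly inward there.

By Fact 2.4, each nearby plant has a nearby cap whose boundary is tangent to $\hat g$ and is crossed inward by $\hat f$. The velocity of a trajectory is a positive multiple of $\hat f$ plus a multiple of $\hat g$, so this cap is forward invariant. It meets $\{s_0>0\}$ and excludes the image $(1,0)$ of the origin. ∎

Theorem 4.6 solves Problem 3.2. Its accuracy requirement can be met for any noise bound $\delta$ if the sample points can be chosen freely. Take $\dim\varphi^i$ points $(x^i,u^i)$ for which $\Phi$ is invertible, and multiply them by $R\ge1$. Each row of $\Phi$ is multiplied by a positive power of $R$, so $\sigma_{\min}(\Phi)$ grows at least linearly in $R$.

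## 5. Illustration

Consider the cubic plant

$$\dot x_1=(x_2-x_1^2-x_2^2)(1+x_2),\qquad \dot x_2=u. \tag{5.1}$$

Here $b=\mathbf e_2$, $f_1(b)=\mathbf e_1$ and $f_3(b)=-\mathbf e_1$, so (4.8) holds. By Theorem 4.2, one polynomial controller with three states and an oscillator makes all nearby cubic plants with constant $B$ ISS with respect to $w$, $d$ and $e$.

**Proposition 5.1.** No cubic plant with constant $B$ sufficiently near (5.1) is globally asymptotically stabilizable by $C^1$ static state feedback.

*Proof.* For (5.1), the function $\det[f(x)\ B]$ vanishes with nonzero gradient on the circle $x_1^2+x_2^2=x_2$. For a nearby plant, its zero set near this circle is a simple closed curve through $0$.

On this curve, a closed-loop field $f+Bk$ equals $\mu(x)B$ with $\mu$ continuous. If $0$ is globally asymptotically stable, $\mu$ vanishes only at $0$. The curve with $0$ removed is connected, so $\mu$ has one sign there, say positive.

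For $\varepsilon>0$, a solution of $f(x)+Bk(x)=-\varepsilon B$ near $0$ would have to lie on the curve, so there is none. This contradicts Brockett's condition [4] that an asymptotically stable field maps neighborhoods of $0$ onto neighborhoods of $0$. ∎

On this open set of plants, the programs of [5, 6] are therefore infeasible for all data and all degrees of the decision variables. Dynamic feedback cannot be replaced by smooth static feedback in Theorem 4.6.

## 6. Discussion

### 6.1. Choice of the library

It is noted in [5] that redundant monomials may make the SOS programs infeasible. When they raise the degree, the obstruction can affect every controller.

Let the libraries be full, with $q=0$ and $m<n$, and let the true drift have degree less than $p$. Take a unit vector $\ell\perp\operatorname{im}B_\star$. Add $\varepsilon|x|^{p-1}x$ to the drift if $p$ is odd, and $\varepsilon|x|^p\ell$ if $p$ is even. Then

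$$\ell^\top\dot x\ge|x|^{p-1}(\varepsilon\,\ell^\top x-c)\qquad\text{for }|x|\ge1,$$

so the new plant is not asymptotically controllable. If the noise samples lie strictly within their bound, this plant belongs to $\mathcal I$ for small $\varepsilon>0$. No controller then stabilizes all of $\mathcal I$.

### 6.2. Limitations

Theorem 4.1 characterizes the estimate (3.3), which is stronger than ISS with arbitrary gains. It does not cover plants whose linearization is not stabilizable, such as the example in [5], because they cannot decay exponentially.

The condition of Theorem 4.1 includes asymptotic stability of homogeneous polynomial vector fields as a special case, and that property is undecidable [27]. The algebraic conditions in Sections 4.2 and 4.3 are checkable sufficient substitutes.

The constructions can produce very large transients, and the polynomial in Remark 4.5 has high degree. We make no claim about numerical efficiency. The offline data contain state measurements even when the feedback uses only an output.

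## 7. Conclusion

For data of full rank, the estimate (3.3) is achievable by state feedback exactly when every consistent plant, its linearization and its leading part are asymptotically controllable. Whether this holds generically is decided by the number of inputs, the state dependence of the input matrix and the parity of the degree. Open directions include controllers with moderate transients, generic output feedback for state-dependent input matrices, and designs from input-output data alone.
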